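# Short Proofs of the Tail Bounds on the Runtime of the Categorical Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical compact genetic algorithm (ccGA) optimizes functions of $D$ variables with $K$ categories each, using a learning rate $\eta$. Hamano et al. (2025) proved that, for suitable $\eta$ and with high probability, its runtime is $O(\sqrt D\ln(DK)/\eta)$ and $\Omega((\sqrt D+\ln K)/\eta)$ on categorical OneMax (COM), and $\Theta(D\ln K/\eta)$ on KVal. Their proofs rest on four drift theorems developed for the purpose. In this paper, we derive all four tail bounds, with the original constants or better ones, from three short lemmas and without any drift theorem. On KVal, we track the reciprocal of the probability of sampling the optimum for the upper bound, and the probability that two samples coincide for the lower bound. The simpler proofs also weaken the conditions on the learning rate.

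## 1 Introduction

Probabilistic model-based algorithms solve a black-box problem by alternately sampling from a distribution and moving it toward the better samples. The compact genetic algorithm (cGA) of Harik et al. (1999) does so on bit strings with two samples per iteration, and the ccGA is its counterpart for categorical variables. A runtime analysis has to quantify two competing effects: the progress due to selection, and the random fluctuation of the distribution, known as genetic drift.

### 1.1 Runtime Analysis of cGA and ccGA

Droste (2006) showed that the cGA needs asymptotically different times on the linear functions OneMax and BinVal. Sudholt and Witt (2019) refined the analysis of OneMax by separating biased steps from random-walk steps, and Witt (2018) refined that of BinVal.

Hamano et al. (2025) obtained upper and lower tail bounds for the categorical versions of these functions, COM and KVal (their Theorems 5–8). They first prove three conditional drift theorems, a negative drift theorem for processes with self-loops, and two lemmas that convert hitting times of the distribution into runtimes. Their lower bound on KVal also requires control of all $DK$ distribution parameters.

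Independently, Ben Jedidia et al. (2024) gave a framework for multi-valued algorithms of this kind, and Adak and Witt (2024) analyzed COM in it. Adak and Witt (2025) sharpened the upper bound on COM to $O(\sqrt D\ln K/\eta)$ when $K$ and $\eta^{-1}$ are polynomial in $D$. They use the self-loop theorem of Hamano et al. and an analysis in many phases, and we do not reprove this refinement. Krejca and Witt (2026) treat a different multi-valued OneMax function. We know of no other proof of the bounds on KVal.

### 1.2 Contributions

We give self-contained proofs of the following tail bounds.

- On COM, the runtime is at most $9\sqrt D\ln(DK)/\eta$ (Theorem 1) and at least $(\sqrt D+\ln K)/(8\eta)$ (Theorem 2).
- On KVal, it is at most $8D\ln K/\eta$ (Theorem 3) and at least $D\ln K/(12\eta)$ (Theorem 4).

They imply Theorems 5–8 of Hamano et al. exactly as stated there. The only tail estimates we use are the inequalities of Markov, Chebyshev and Ville. The simplification has three sources.

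1. One supermartingale controls genetic drift on both functions. It replaces the self-loop theorem and the two separate genetic drift lemmas.
2. We estimate potentials at a fixed time and read off the probability of sampling the optimum. The conditional drift theorems and the conversion lemmas are then unnecessary.
3. For the lower bound on KVal, we use a potential that is symmetric in the categories. Its growth is bounded in every state, so no control of genetic drift is needed.

Ingredients taken from earlier work are credited where they appear.

### 1.3 Organization of Paper

Section 2 fixes the notation, and Section 3 contains the two lemmas common to both functions. Sections 4 and 5 treat COM and KVal, and Section 6 concludes. Appendix A checks that the original statements follow with their constants.

## 2 Categorical Compact Genetic Algorithm (ccGA)

Let $D,K\ge2$ and $f:\{1,\dots,K\}^D\to\mathbb R$. For each dimension $d$, the ccGA keeps a probability vector $\theta_d=(\theta_{d,1},\dots,\theta_{d,K})$, which is initially uniform. In iteration $t=0,1,\dots$, it draws two independent samples $x,y$ from the product of these distributions. The winner $w$ is $x$ if $f(x)\ge f(y)$ and $y$ otherwise, and the loser $\ell$ is the other sample. With $e_k$ the $k$-th unit vector, the update is

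$$\theta_d'=\theta_d+\eta\,(e_{w_d}-e_{\ell_d})\qquad(d=1,\dots,D).$$

Like Hamano et al., we assume $(\eta K)^{-1}\in\mathbb N$ throughout. Thus $\eta\le1/K$, and all parameters remain multiples of $\eta$ in $[0,1]$.

The two objective functions are

$$f_{\rm COM}(x)=\sum_{d=1}^D\mathbf 1\{x_d=1\},\qquad f_{\rm KV}(x)=\sum_{d=1}^D(K-x_d)K^{D-d}.$$

Both have the unique maximizer $x^*=(1,\dots,1)$. The *runtime* $T$ is the first $t$ at which $x^*\in\{x,y\}$, with $\min\emptyset=\infty$.

We write $\mathbb E_t$ and $\Pr_t$ for conditioning on iterations $0,\dots,t-1$. Within one iteration we omit the time index, and a prime marks the value after the update. Put

$$p_d=\theta_{d,1},\qquad P=\prod_{d=1}^Dp_d .$$

Each sample equals $x^*$ with probability $P$, so

$$\Pr\nolimits_t(T=t)\le2P^{(t)}.\tag{1}$$

## 3 Lemmas Related to a Single Parameter

Let $s=1/(6\sqrt D)$ on COM and $s=0$ on KVal. The first lemma shows that a move of $p_d$ has upward bias at least $s$. Its estimate of the tie probability follows Adak and Witt (2024, Lemma 2), and the argument goes back to Neumann et al. (2010).

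**Lemma 1.** *On COM and KVal, the step $\xi=(p_d'-p_d)/\eta\in\{-1,0,1\}$ satisfies*

$$\mathbb E_t[\xi^2]=2p_d(1-p_d),\qquad \mathbb E_t[\xi]\ge s\,\mathbb E_t[\xi^2].$$

*Proof.* We have $\xi\ne0$ if and only if exactly one of $x_d,y_d$ equals $1$. This gives the first claim.

Condition on such values of $x_d,y_d$. Let $Y$ be the contribution of the other dimensions to $f$ in the sample that has category $1$ at $d$, and let $\tilde Y$ be their contribution in the other sample. These are independent and identically distributed. We have $\xi=1$ whenever $Y\ge\tilde Y$, an event of probability $(1+\Pr_t(Y=\tilde Y))/2$. Hence the conditional mean of $\xi$ is at least $\Pr_t(Y=\tilde Y)\ge0$, which settles KVal.

On COM, $Y$ is an integer with variance at most $D/4$. By Chebyshev's inequality, it lies within $\sqrt D$ of its mean with probability at least $3/4$. This range contains at most $3\sqrt D$ integers, so the Cauchy–Schwarz inequality gives

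$$\Pr\nolimits_t(Y=\tilde Y)=\sum_j\Pr\nolimits_t(Y=j)^2\ge\frac{(3/4)^2}{3\sqrt D}\ge s.\qquad\square$$

The second lemma bounds genetic drift. Define

$$\tau=\min\Big\{t:\ p_d^{(t)}\le\frac1{2K}\text{ for some }d\Big\}.$$

We use Ville's inequality: a nonnegative supermartingale $Z_0,\dots,Z_n$ satisfies $\Pr(\max_tZ_t\ge a)\le\mathbb E[Z_0]/a$ for every $a>0$. Exponential supermartingales are a classical tool for such estimates (Hajek, 1982). That the small variance of a step saves a factor $K$ was observed by Ben Jedidia et al. (2024) and used by Krejca and Witt (2026). Here we obtain this saving by letting the exponent depend on time.

**Lemma 2.** *On COM and KVal, for every integer $n\ge1/\eta$,*

$$\Pr(\tau\le n)\le D\exp\Big(-\frac{s}{4K\eta}-\frac1{32K\eta^2n}\Big).$$

*Proof.* Fix $d$ and write $p=p_d$. For $0\le t\le n$, put

$$\lambda=s+\frac1{8\eta n}\le1,\qquad \lambda_t=\Big(3+\frac tn\Big)\frac\lambda4,\qquad Z_t=\exp(-\lambda_tp^{(t)}/\eta).$$

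For $t<n$, Lemma 1 and the inequality $e^z\le1+z+z^2$ on $[-1,1]$ give

$$\mathbb E_t[e^{-\lambda_{t+1}\xi}]\le1+\lambda_{t+1}(\lambda_{t+1}-s)\,\mathbb E_t[\xi^2]\le1+2p\lambda(\lambda-s)=1+\frac{(\lambda_{t+1}-\lambda_t)p}{\eta}.$$

The right side is at most $\exp((\lambda_{t+1}-\lambda_t)p/\eta)$. Multiplying by $\exp(-\lambda_{t+1}p/\eta)$ shows that $Z$ is a supermartingale.

It starts at $\exp(-3\lambda/(4K\eta))$, and it is at least $\exp(-\lambda/(2K\eta))$ whenever $p\le1/(2K)$. By Ville's inequality, this happens by time $n$ with probability at most $\exp(-\lambda/(4K\eta))$. A union bound over $d$ gives the claim. $\square$

Both upper bounds also use the following identity. It holds for $p>\eta$ and $\xi\in\{-1,0,1\}$, as one checks by substituting the three values:

$$\frac1{p+\eta\xi}-\frac1p=\frac{\eta\,(\eta\xi^2-p\xi)}{p\,(p^2-\eta^2)}.\tag{2}$$

## 4 Runtime Analysis on Categorical OneMax

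### 4.1 Upper Tail Bound of the Runtime on COM

#### 4.1.1 Main Result and Outline of the Proof

We keep the potential $(1-p_d)/p_d$ of Hamano et al. and their observation that it contracts in expectation. Its sum over $d$ already bounds the probability that a sample is not optimal, so we need not wait for any potential to reach zero.

**Theorem 1.** *On COM, if $\eta^{-1}\ge48\sqrt DK\ln(DK)$, then*

$$\Pr\Big(T>\frac{9\sqrt D\ln(DK)}\eta\Big)\le\frac2{DK}.$$

#### 4.1.2 Details of the Proof

*Proof of Theorem 1.* Suppose $t<\tau$ and write $p=p_d$. Then $\eta/p<2K\eta\le s/4$, so (2) and Lemma 1 give

$$\mathbb E_t\Big[\frac1{p'}-\frac1p\Big]\le-\frac{2\eta(1-p)(sp-\eta)}{p^2-\eta^2}\le-\frac{3s\eta}2\cdot\frac{1-p}p=-\frac\eta{4\sqrt D}\cdot\frac{1-p}p.$$

Define $V_t=\sum_d(1/p_d^{(t)}-1)$ if $t\le\tau$, and $V_t=0$ otherwise. Then $V_0\le DK$ and $\mathbb E_t[V_{t+1}]\le(1-\eta/(4\sqrt D))V_t$. For

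$$n=\lceil8\sqrt D\ln(DK)/\eta\rceil\le9\sqrt D\ln(DK)/\eta,$$

it follows that $\mathbb E[V_n]\le1/(DK)$.

If $n<\tau$, the first sample of iteration $n$ differs from $x^*$ with conditional probability at most $\sum_d(1-p_d^{(n)})\le V_n$. Hence, by Lemma 2,

$$\Pr(T>n)\le\mathbb E[V_n]+\Pr(\tau\le n)\le\frac1{DK}+D\exp\Big(-\frac1{24\sqrt DK\eta}\Big)\le\frac2{DK}.\qquad\square$$

### 4.2 Lower Tail Bound of the Runtime on COM

#### 4.2.1 Main Result and Outline of the Proof

Following Droste (2006) and Hamano et al., we bound the growth of $S=\sum_dp_d$. This sum never decreases, so it suffices to examine it at the final time. Markov's inequality handles the case $\ln K\ge\sqrt D$, and Chebyshev's inequality handles the other case.

**Theorem 2.** *On COM, for $0\le u\le(\sqrt D+\ln K)/(8\eta)$,*

$$\Pr(T\le u)\le4(DK)^{-1/4}+2(u+1)e^{-D/6}.$$

#### 4.2.2 Details of the Proof

*Proof of Theorem 2.* Let $n=\lfloor u\rfloor$ and $\delta=f_{\rm COM}(x)-f_{\rm COM}(y)$. The update rule gives $S'-S=\eta|\delta|\ge0$. Since $p\le e^{p-1}$, we also have $P\le e^{S-D}$. By (1),

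$$\Pr(T\le n)\le\Pr\Big(S^{(n)}>\frac{5D}6\Big)+\sum_{t=0}^n\Pr\Big(T=t,\ S^{(t)}\le\frac{5D}6\Big)\le q+2(u+1)e^{-D/6},$$

where $q=\Pr(S^{(n)}>5D/6)$. To bound $q$, note that $S^{(0)}=D/K$ and

$$\mathbb E_t[\delta^2]=2\sum_dp_d(1-p_d)\le\min\{2S,\ D/2\}.$$

*Case $\ln K\ge\sqrt D$.* Here $\eta n\le(\ln K)/4$ and $K\ge D$. As $\delta$ is an integer, $|\delta|\le\delta^2$, and so $\mathbb E_t[S']\le(1+2\eta)S$. Thus $\mathbb E[S^{(n)}]\le(D/K)e^{2\eta n}\le DK^{-1/2}$. Markov's inequality gives $q\le\frac65K^{-1/2}\le\frac65(DK)^{-1/4}$.

*Case $\ln K<\sqrt D$.* Here $\eta n\le\sqrt D/4$. The conditional means of the first $n$ increments of $S$ sum to at most $n\eta\sqrt{D/2}\le D/5$. Hence $S^{(n)}\le D/2+D/5+M$, where $M$ is the sum of the conditionally centered increments. These are uncorrelated, so $\mathbb E[M^2]\le n\eta^2D/2\le\eta D^{3/2}/8$. Chebyshev's inequality gives

$$q\le\Pr(M>D/8)\le\frac{8\eta}{\sqrt D}\le\frac8{K\sqrt D}\le4(DK)^{-1/4}.\qquad\square$$

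### 4.3 Discussion

The original upper bound assumes that $\eta^{-1}$ is polynomial in $DK$, and its constants depend on the degree. One reason is that its proof waits until every $p_d$ equals $1$, which costs a term $\ln(1/\eta)$. Theorem 1 needs no such assumption.

## 5 Runtime Analysis on KVal

The value $f_{\rm KV}(x)$ has the base-$K$ digits $K-x_d$. The winner is therefore the sample with the smaller category at the first dimension where the samples differ. This fact underlies the analyses of Droste (2006), Witt (2018) and Hamano et al. We use it to estimate potentials that are products over the dimensions. Let

$$c_d=\Pr\nolimits_t(x_d=y_d)=\sum_{k=1}^K\theta_{d,k}^2\ \ge\ \max\{p_d^2,\ 1/K\}.$$

**Lemma 3.** *Consider one iteration on KVal. Let $G=\prod_dg(\theta_d)$, where $g$ is positive and finite at the vectors occurring below, and put*

$$R_d(a,b)=\frac{g(\theta_d+\eta(e_a-e_b))}{g(\theta_d)},\qquad B_d=\mathbb E_t\big[R_d(\min\{x_d,y_d\},\max\{x_d,y_d\})\big]-1.$$

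*If $\rho\ge1$ and $\mathbb E_t[R_d(x_d,y_d)]\le\rho$ for all $d$, then*

$$\mathbb E_t[G'/G]\le\rho^{D-1}\Big(1+\sum_{d=1}^DB_d\prod_{j<d}c_j\Big).$$

*Proof.* Reveal the samples one dimension at a time, stopping at the first dimension $J$ where they differ. Let $Q=R_J(\min\{x_J,y_J\},\max\{x_J,y_J\})$, or $Q=1$ if $x=y$.

The revealed entries determine the winner and contribute the factor $Q$ to $G'/G$. The pairs $(w_d,\ell_d)$ in the unrevealed dimensions are still independent, and each is distributed as $(x_d,y_d)$. Hence $\mathbb E_t[G'/G]\le\rho^{D-1}\mathbb E_t[Q]$. Since $R_d(a,a)=1$,

$$Q-1=\sum_d\mathbf 1\{x_j=y_j\text{ for all }j<d\}\,\big(R_d(\min\{x_d,y_d\},\max\{x_d,y_d\})-1\big).$$

Taking expectations and using the independence of the dimensions gives the claim. $\square$

In both applications, the sum is evaluated by the telescoping identity

$$\sum_{d=1}^D(1-a_d)\prod_{j<d}a_j=1-\prod_{d=1}^Da_d,\tag{3}$$

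which Hamano et al. also use in their lower bound.

### 5.1 Upper Tail Bound of the Runtime on KVal

#### 5.1.1 Main Result and Outline of the Proof

Hamano et al. apply additive drift to $\ln P$. We instead use $1/P$, and set it to zero once the optimum has been sampled. Selection reduces this potential when $P$ is small, and the chance of finishing reduces it when $P$ is large. Together they give a uniform contraction from the initial value $K^D$.

**Theorem 3.** *On KVal, if $\eta^{-1}\ge512DK\ln K\ln(DK)$, then*

$$\Pr\Big(T>\frac{8D\ln K}\eta\Big)\le\frac2{DK}.$$

#### 5.1.2 Details of the Proof

*Proof of Theorem 3.* The hypothesis implies $\eta^{-1}\ge32DK$. Suppose $t<\tau$, so that each $p=p_d$ satisfies $p>1/(2K)\ge2\eta$. We apply Lemma 3 with $g(\theta_d)=1/p_d$, that is, with $G=1/P$.

Identity (2), applied to the mean-zero step $\mathbf 1\{x_d=1\}-\mathbf 1\{y_d=1\}$, gives

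$$\mathbb E_t[R_d(x_d,y_d)]=1+\frac{2\eta^2p(1-p)}{p^2-\eta^2}\le1+\frac{4\eta^2}p\le1+8K\eta^2=:\rho,$$

and $\rho^{D-1}\le e^{\eta/4}$. When the smaller category wins, $p$ increases with probability $2p(1-p)$ and is otherwise unchanged. Therefore

$$B_d=-\frac{2\eta p(1-p)}{p+\eta}\le-\eta(1-p)\le-\frac\eta2(1-p^2).$$

Using $c_j\ge p_j^2$ and (3) with $a_d=p_d^2$, we obtain

$$\mathbb E_t[G'/G]\le e^{\eta/4}\Big(1-\frac\eta2(1-P^2)\Big).$$

The outcome $x=y=x^*$ contributes exactly $P^2$ to this expectation, and it rules out $T>t$. Removing it and using $\eta e^{\eta/4}/2\le1$ gives

$$\mathbb E_t\big[(G'/G)\,\mathbf 1\{T>t\}\big]\le e^{\eta/4}\Big(1-\frac\eta2\Big)\le e^{-\eta/4}.$$

Define $V_t=1/P^{(t)}$ if $t\le\min\{T,\tau\}$, and $V_t=0$ otherwise. We have shown that $\mathbb E_t[V_{t+1}]\le e^{-\eta/4}V_t$. Since $V_0=K^D$, the choice $n=\lfloor8D\ln K/\eta\rfloor$ gives $\mathbb E[V_{n+1}]\le K^{-D}\le1/(DK)$.

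If both $T$ and $\tau$ exceed $n$, then $V_{n+1}\ge1$. Hence, by Lemma 2,

$$\Pr(T>n)\le\mathbb E[V_{n+1}]+\Pr(\tau\le n)\le\frac1{DK}+D\exp\Big(-\frac1{256\,\eta DK\ln K}\Big)\le\frac2{DK}.\qquad\square$$

### 5.2 Lower Tail Bound of the Runtime on KVal

#### 5.2.1 Main Result and Outline of the Proof

The drift of $\ln P$ can be of order $\eta D$ when many dimensions are concentrated on wrong categories. A proof based on that potential has to show that such states are unlikely. We avoid this by using the collision probability

$$C=\Pr\nolimits_t(x=y)=\prod_dc_d\ \ge\ P^2,$$

whose negative logarithm is the Rényi entropy of order two. It starts at $K^{-D}$, and in every state its expectation grows by a factor of at most $e^{6\eta}$ per iteration.

**Theorem 4.** *On KVal, if $\eta^{-1}\ge DK$, then*

$$\Pr\Big(T<\frac{D\ln K}{12\eta}\Big)\le\frac2\eta K^{-D/4}.$$

#### 5.2.2 Details of the Proof

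*Proof of Theorem 4.* We apply Lemma 3 with $g(\theta_d)=c_d$, that is, with $G=C$. Expanding the squares gives

$$R_d(a,b)=1+\frac{2\eta(\theta_{d,a}-\theta_{d,b})+2\eta^2\,\mathbf 1\{a\ne b\}}{c_d}.$$

For $(a,b)=(x_d,y_d)$, the linear term has mean zero. Since $c_d\ge1/K$, we can take $\rho=1+2K\eta^2$. To bound $B_d$, observe that

$$\mathbb E_t\big|\theta_{d,x_d}-\theta_{d,y_d}\big|\le\sum_{a\ne b}\theta_{d,a}\theta_{d,b}(\theta_{d,a}+\theta_{d,b})=2\Big(c_d-\sum_a\theta_{d,a}^3\Big)\le2c_d(1-c_d).$$

The last step uses $\sum_a\theta_{d,a}^3\ge c_d^2$, which follows from the Cauchy–Schwarz inequality. Thus $B_d\le(4\eta+2K\eta^2)(1-c_d)$. Lemma 3 and (3) with $a_d=c_d$ now give

$$\mathbb E_t[C'/C]\le(1+2K\eta^2)^{D-1}(1+4\eta+2K\eta^2)\le e^{4\eta+2DK\eta^2}\le e^{6\eta}.$$

Consequently $\mathbb E[P^{(t)}]\le(\mathbb E[C^{(t)}])^{1/2}\le K^{-D/2}e^{3\eta t}$. With $u=D\ln K/(12\eta)$, inequality (1) yields

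$$\Pr(T<u)\le2K^{-D/2}\sum_{0\le t<u}e^{3\eta t}\le2K^{-D/2}\,\frac{e^{3\eta(u+1)}}{3\eta}\le\frac2\eta K^{-D/4},$$

because $e^{3\eta u}=K^{D/4}$ and $e^{3\eta}\le e^{3/4}<3$. $\square$

### 5.3 Discussion

Hamano et al. require $\eta^{-1}=\Omega(DK^2\ln K\ln(DK))$ for both bounds on KVal. Theorem 3 saves a factor $K$ in this condition, and Theorem 4 needs only $\eta^{-1}\ge DK$. Up to logarithmic factors, a value of $\eta^{-1}$ linear in $K$ therefore suffices on both functions. The largest learning rate allowed by Theorem 3 gives the runtime $O(D^2K(\ln K)^2\ln(DK))$.

## 6 Conclusion

We proved the four tail bounds of Hamano et al. from one-step estimates of four potentials: $\sum_d(1/p_d-1)$ and $\sum_dp_d$ on COM, and $\prod_d1/p_d$ and $\prod_dc_d$ on KVal. The two upper bounds share one estimate of genetic drift, and the two lower bounds need none. Like the original analysis, ours concerns the algorithm without borders on the parameters. Whether product potentials also give short proofs with borders, or for general linear functions, is left open.

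## Appendix A: Existing Theorems and Their Derivation

We restate Theorems 5–8 of Hamano et al., numbered as in the arXiv version, and deduce them. In this appendix, $c_1,c_2,\dots$ denote their positive constants. The assumption $(\eta K)^{-1}\in\mathbb N$ remains in force.

**Their Theorem 5 (COM).** *Let $c_3=4(c_2+3)$ and $D\ge(4c_3+1)^2$. If $32(7/2+2c_2)\sqrt DK\ln(DK)\le\eta^{-1}\le(DK)^{c_2}$, then $\Pr(T\le c_3\sqrt D\ln(DK)/\eta)\ge1-(DK)^{-1/2}$.*

This follows from Theorem 1, since $32\cdot7/2>48$, $c_3>9$ and $DK\ge4$.

**Their Theorem 6 (COM).** *Suppose $c_1<96\sqrt2$, $c_1\sqrt D\ln D\le\eta^{-1}\le D^{c_2}K^{c_3}$, $\ln K\le c_4D$, and $\gamma:=(1-6c_3c_4)/12>0$. With $m=c_2+1$, put*

$$c_5=\min\Big\{\frac{c_1}{1152},\ \frac{(e\gamma/m)^m}{2(c_4+1)}\Big\},\qquad c_6=\min\Big\{\frac{c_1}{576c_5},\ \gamma,\ \frac16\Big\},\qquad c_7=\frac14-2c_5.$$

*Then $u=c_5(\sqrt D+\ln K)/\eta$ satisfies $\Pr(T\ge u)\ge1-4D^{-c_6}-K^{-c_7}$.*

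We may assume $4D^{-c_6}<1$, since otherwise there is nothing to prove. Theorem 2 applies because $c_5<\sqrt2/12<1/8$. Its error term splits into three parts. The first two satisfy

$$4(DK)^{-1/4}\le K^{-1/4}\le K^{-c_7},\qquad 2e^{-D/6}\le2D^{-c_6}.$$

For the third, the inequality $ez\le e^z$ with $z=\gamma D/m$ gives

$$2ue^{-D/6}\le2c_5(1+c_4)D^me^{-2\gamma D}\le(e\gamma D/m)^me^{-2\gamma D}\le e^{-\gamma D}\le D^{-c_6}.$$

Adding the three parts proves the statement.

**Their Theorem 7 (KVal).** *If $D\ge5$ and $\eta^{-1}\ge512DK^2\ln K\ln(DK)$, then $\Pr(T\le32D\ln K/\eta)>1-(DK)^{-1/2}$.*

This follows from Theorem 3, since $DK>4$.

**Their Theorem 8 (KVal).** *If $D\ge256(c_2+1)^2$ and $\frac{32}3DK^2\ln K\ln(DK)\le\eta^{-1}\le(DK)^{c_2}$, then $\Pr(T\ge D\ln K/(12\eta))\ge1-(DK)^{-1/2}$.*

Here $\eta^{-1}\ge DK$, so Theorem 4 applies. As $\sqrt D\ge16$, we have $D\le2^{\sqrt D-1}$ and hence $DK\le K^{\sqrt D}$. Thus $K^{D/4}\ge(DK)^{\sqrt D/4}\ge(DK)^{4(c_2+1)}$. The failure probability is therefore at most $2(DK)^{-4}\le(DK)^{-1/2}$.
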